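# A NECESSARY AND SUFFICIENT CONDITION FOR SOME NONLINEAR NETWORKS TO LEARN A SPATIAL PATTERN

Claude

*Autonomous unpublished manuscript*

**(1) *Introduction.*—**This note determines exactly how much practice a network of Grossberg¹ needs in order to learn a spatial pattern. The network has a gain $\beta>0$, a time lag $\tau\ge0$, and decay rates $\alpha$ and $u$. Theorem 1 of reference 1 guarantees learning when $u>2(\alpha-\beta)>0$ and the intensity of the pattern is bounded and persistent. We allow all real $\alpha$ and $u$, and every nonzero, nonnegative, locally integrable intensity. Informally, the results are these.

(a) *The practice required is known exactly:* A fixed pattern is learned from all nondegenerate initial data if and only if an explicit integral of the intensity diverges. The integral takes three forms, according to the sign of one parameter.

(b) *A fading pattern can be learned:* For the parameters of reference 1, certain exponentially decaying intensities already give perfect learning.

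(c) *Endless practice can fail:* At the critical parameter value, even certain intensities that grow without bound are too weak.

(d) *Memory always settles:* For a fixed pattern the memory traces converge, whether or not they learn it.

(e) *Signals may be irregular, and the pattern may drift:* An exact condition survives if the decay rates vary boundedly and each signal is merely comparable to recent activity at its source. It remains sufficient if the pattern only converges, however slowly.

(f) *Speed does not depend on complexity:* In the original network, if the pattern has no zero entries and the condition holds, one scalar equation gives the sharp exponent of the error. It involves neither the pattern nor the number of vertices.

The closest earlier work is Grossberg's own. Reference 2 studies the same network in detail. The ratio variables, their upper and lower envelopes, and the parameter $\sigma$ used below come from references 1 and 2. References 3–5 extend the learning theorem to much wider classes of networks. There, perfect learning follows from boundedness, divergence of the total input and sampling, and a uniform persistence condition like (8) below. We describe references 2–5 from recollection, and no proof here depends on them. They admit signal thresholds, which we do not treat. The advance made here is to replace boundedness and persistence by a condition that is both necessary and sufficient.

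The ratio equations are also consensus equations. The theorems of references 6–8 on that subject assume uniform connectivity or control of the ratios of reciprocal weights, and neither is assumed here.

**(2) *The Machine.*—**The network of reference 1 is the system (∗) given by

$$\dot x_i(t)=-\alpha x_i(t)+\beta\sum_m x_m(t-\tau)y_{mi}(t)+\theta_iI(t),\tag{1}$$

$$y_{jk}(t)=z_{jk}(t)\Big[\sum_m z_{jm}(t)\Big]^{-1},\tag{2}$$

$$\dot z_{jk}(t)=-uz_{jk}(t)+\beta x_j(t-\tau)x_k(t),\tag{3}$$

with indices in $\{1,\dots,n\}$ and $n\ge2$. Here $x_i$ is the activity of vertex $i$, and $y_{jk}$ is the memory trace on the edge from $j$ to $k$. The *pattern* $\theta$ is a probability vector. The *intensity* $I\ge0$ is locally integrable, with $\int_0^\infty I>0$. Differential equations hold almost everywhere. We write $x=\sum_i x_i$ and $X_i=x_i/x$.

Initial data are continuous and nonnegative, with $\sum_kz_{jk}(0)>0$ for each $j$. The solution then exists and is nonnegative for all $t\ge0$, because the row sums stay positive and $0\le y_{jk}\le1$.

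We also study the system (∗∗) consisting of (2) and

$$\dot x_i=-\alpha(t)x_i+\sum_mS_m(t)y_{mi}+\theta_i(t)I(t),\tag{4}$$

$$\dot z_{jk}=-u(t)z_{jk}+S_j(t)x_k.\tag{5}$$

The coefficients are measurable, $\theta(t)$ is a probability vector, and for some constant $K$,

$$|\alpha(t)|,\ |u(t)|\le K,\qquad K^{-1}\min_{[t-\tau,t]}x_j\le S_j(t)\le K\max_{[t-\tau,t]}x_j.\tag{6}$$

The coefficients may depend on the solution. Thus (∗∗) contains (∗), and it permits bounded lags that are distributed, state dependent, or different for different sources. It also permits nonlinear signal functions lying between two positive multiples of the identity.

A nonnegative solution is *proper* if no $x_i$ vanishes identically on $[0,\infty)$. This is automatic if all $z_{jk}(0)>0$, or if the pattern is fixed and positive. Some such restriction is needed, in reference 1 as well. Indeed, if $\theta_i=0$, $x_i=0$ on $[-\tau,0]$, and $z_{ji}(0)=0$ for all $j$, then vertex $i$ stays silent and the traces $y_{ik}$ never change.

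For a fixed pattern, the initial data are *biased at $i$* if the $n+1$ numbers

$$x_i(0)-\theta_ix(0),\qquad y_{ji}(0)-\theta_i\quad(j=1,\dots,n)$$

are all positive or all negative. A nonempty open set of initial data is biased and gives proper solutions.

**(3) *Spatial Patterns.*—**A solution *learns* $\theta$ if

$$\lim_{t\to\infty}X_i(t)=\lim_{t\to\infty}y_{ji}(t)=\theta_i\quad\text{for all }i,j.\tag{7}$$

Reference 1 obtains (7) when $u>2(\alpha-\beta)>0$, $I$ is continuous and bounded, and

$$\liminf_{t\to\infty}\int_0^te^{-\alpha(t-v)}I(v)\,dv>0.\tag{8}$$

Let $s$ be the unique real root of $s+\alpha=\beta e^{-s\tau}$. It has the sign of $\beta-\alpha$. Put

$$\sigma=u+2s,\qquad M(t)=1+\int_0^te^{-sv}I(v)\,dv,\qquad N(t)=1+\int_0^te^{\sigma v}M(v)^2\,dv.\tag{9}$$

**THEOREM 1.** *Let $\beta>0$, $\tau\ge0$, and $\alpha,u\in\mathbb R$. Fix any pattern $\theta$ and intensity $I$. Every proper solution of (∗) learns $\theta$ if and only if*

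$$\begin{cases}M(\infty)=\infty,&\text{when }\sigma>0,\\[2pt] \displaystyle\int_0^\infty(\dot N/N)^2\,dt=\infty,&\text{when }\sigma=0,\\[6pt] N(\infty)=\infty,&\text{when }\sigma<0.\end{cases}\tag{10}$$

*If (10) fails, the limits $P_{jk}=\lim_{t\to\infty}y_{jk}(t)$ still exist for every proper solution, and $P_{ji}\ne\theta_i$ for all $j$ whenever the data are biased at $i$.*

Substitution in (9) gives the following thresholds.

| Regime | Intensity | Condition (10) holds exactly when |
|---|---|---|
| $\sigma>0$ | $e^{st}(1+t)^{-\nu}$ | $\nu\le1$ |
| $\sigma=0$ | $\exp(st+t^\nu)$, $0<\nu\le1$ | $\nu\ge1/2$ |
| $\sigma<0$ | $e^{-ut/2}(1+t)^{-\nu}$ | $\nu\le1/2$ |

In the second line $\dot N/N\sim2\nu t^{\nu-1}$, and in the third $\dot N$ has order $t^{-2\nu}$.

The parameters of reference 1 satisfy $\beta-\alpha\le s<0$, and hence $\sigma>0$. For them the integrable intensity $e^{st}$ is already enough. By contrast, if $\alpha=\beta$ and $u=0$, the intensity $\exp(t^{1/3})$ is too weak. For the inputs of reference 1 we obtain the exact range of parameters.

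**COROLLARY 1.** *Let $I$ be bounded and satisfy (8). Every proper solution of (∗) learns $\theta$ if and only if $\alpha\ge\beta$ and $u\ge0$, with at least one inequality strict.*

Theorem 1 follows from a result on (∗∗). Along a solution define

$$\rho(t)=\exp\int_0^tu,\qquad D(t)=\int_0^t\exp\Big(-\int_v^t\alpha\Big)I(v)\,dv,\qquad W(t)=1+\int_0^t\rho x^2,$$

and

$$\Lambda=\int_0^\infty\frac{\rho xD}{W}\,dt.\tag{11}$$

**THEOREM 2.** *Consider a proper solution of (∗∗) satisfying (6).*

(a) *If $\Lambda=\infty$, every limit point as $t\to\infty$ of $(X_1,\dots,X_n)$, or of a row $(y_{j1},\dots,y_{jn})$, lies in the convex hull of the limit points of $\theta(t)$. In particular, if $\theta(t)$ converges, its limit is learned.*

(b) *If $\Lambda<\infty$ and $\theta$ is constant, the limits $P_{jk}$ exist, and $P_{ji}\ne\theta_i$ for all $j$ whenever the data are biased at $i$.*

The integrand in (11) is the product of

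$$r=D/x\in[0,1]\qquad\text{and}\qquad c=\dot W/W.$$

The first is the fraction of activity that comes straight from the input. The second measures how fast memory is being rewritten. Condition (8) bounds $D$ from below, whereas only the divergence of $\int rc$ matters.

To describe the speed of learning in (∗), put $z=\sum_{j,k}z_{jk}$ and

$$A=\frac{\beta x(t-\tau)}{x(t)},\qquad B=\frac{I(t)}{x(t)},\qquad C=\frac{\beta x(t-\tau)x(t)}{z(t)}.$$

Choose $t_1\ge0$ with $x(t_1)>0$, and define

$$\dot\omega=-A\omega+(1-\omega)(B-C\omega),\quad\omega(t_1)=0,\qquad\Gamma(t)=\int_{t_1}^tC\omega.\tag{12}$$

Let $E(t)$ be the largest of the errors $|X_i-\theta_i|$ and $|y_{ji}-\theta_i|$.

**THEOREM 3.** *In (∗), suppose that all $\theta_i>0$ and that (10) holds. Then $\Gamma(t)\to\infty$ and $E(t)\le\exp[-(1+o(1))\Gamma(t)]$. For biased data, $\log E(t)\sim-\Gamma(t)$.*

Summing (1) and (3) gives closed equations for $x$ and $z$. Hence $\Gamma$ depends only on $\alpha,\beta,u,\tau,I$ and the totals of the initial data. For example, let $I$ be constant, $\alpha>\beta$, and $u>0$. Then $(A,B,C)\to(\beta,\alpha-\beta,u)$, and $\omega$ tends to the unique zero in $(0,1)$ of the limiting quadratic in (12). Thus, for every lag,

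$$\Gamma(t)/t\to\tfrac12\Big[\alpha+u-\sqrt{(\alpha-u)^2+4\beta u}\Big].$$

**(4) *The Residue of the Initial Data.*—**Fix a proper solution of (∗∗). We write $f\lesssim g$ if $f\le K'g$ with a constant that may depend on the solution but not on time. We write $f\asymp g$ if also $g\lesssim f$.

Since $\dot x_i\ge-Kx_i$, an active vertex stays active. Put $h=2\tau+1$, and choose $t_0\ge h$ so that all $x_i>0$ on $[t_0-h,\infty)$. Let $Z_{jk}=\rho z_{jk}$ and $Z_j=\sum_kZ_{jk}$. These functions are nondecreasing, and positive at $t_0$.

Consider the linear system

$$\dot\phi=-\alpha\phi+\sum_mS_m\psi_m/Z_m+F,\qquad\dot\psi_j=\rho S_j\phi.\tag{13}$$

Its off-diagonal coefficients are nonnegative, so solutions are monotone in their initial values and in $F$. We call this fact *comparison*. The functions $(x_i,Z_{ji})$ solve (13) with $F=\theta_iI$, and $(x,Z_j)$ solve it with $F=I$.

Let $(\xi,\eta_j)$ solve (13) with $F=0$ and agree with $(x,Z_j)$ at $t_0$. This solution is positive, and it represents what remains of the state at $t_0$. Comparison gives

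$$\xi\le x,\qquad\eta_j\le Z_j,\qquad\xi\lesssim x_i\quad\text{for every }i.\tag{14}$$

The last inequality says that the residue is present at every vertex. It will control the vertices that receive little or no input.

Each function $f$ among $x_i,x,\xi,\rho$ satisfies

$$f(t)\ge e^{-K(t-v)}f(v),\qquad t\ge v.\tag{15}$$

We use (15) freely over intervals of bounded length. With (6) and (14), it gives

$$x_j(t-\tau)\lesssim S_j(t)\lesssim x_j(t)\quad(t\ge t_0),\qquad S_j(t)\gtrsim\xi(t-\tau)\quad(t\ge t_0+\tau).\tag{16}$$

Put $A_m=S_m/x$, $A=\sum_mA_m$, $B=I/x$, and $C_j=\dot Z_j/Z_j$. By (16), $A$ is bounded by a constant $\bar A$. The ratios $p=\xi/x$ and $q_j=\eta_j/Z_j$ start at 1 and obey

$$\dot p=\sum_mA_m(q_m-p)-Bp,\qquad\dot q_j=C_j(p-q_j).\tag{17}$$

Also,

$$\dot x/x=-\alpha+A+B,\qquad\dot r=B(1-r)-Ar.\tag{18}$$

Finally, define

$$H=\max_jq_j,\qquad\mu(t)=\min_j\min_{t_0\le v\le t}q_j(v),\qquad G(t)=1+\int_{t_0}^t\rho\xi^2.$$

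**LEMMA 1.** (a) *For $t\ge t_0$, we have $Z_j\lesssim W$ and $q_j^2Z_j\lesssim G$.*

(b) *For $t\ge t_0+h$, with $\chi(t)=\max\{\mu(t),G(t-h)/W(t)\}$,*

$$S_j(t)\gtrsim\chi(t)\,x(t-h),\qquad\dot Z_j(t)\gtrsim\chi(t)\,\dot W(t-h).$$

(c) *If $W\to\infty$, then every $Z_j\to\infty$.*

*Proof:* (a) By (16), $\dot Z_j=\rho S_jx\lesssim\dot W$. By (17),

$$\frac d{dt}(q_j^2Z_j)=(2pq_j-q_j^2)\dot Z_j\le p^2\dot Z_j\lesssim\dot G.$$

Integrate both inequalities.

(b) For $v\ge t_0+\tau$ we have $\dot\eta_m(v)=\rho S_m\xi\gtrsim\dot G(v-\tau)$. Hence $\eta_m(v)\gtrsim G(v-\tau)$, and so $q_m(v)\gtrsim G(v-\tau)/W(v)$. It follows that $q_m\gtrsim\chi(t)$ on $[t-\tau-1,t-\tau]$. By (13) and (16),

$$S_j(t)\gtrsim\xi(t-\tau)\gtrsim\int_{t-\tau-1}^{t-\tau}\sum_mS_mq_m\gtrsim\chi(t)\,x(t-h).$$

Multiplication by $\rho(t)x(t)$ gives the second estimate.

(c) Since $\sum_m\dot Z_m(t)\gtrsim\dot W(t-\tau)$, some $Z_m\to\infty$. For this $m$, any $j$, and large $t$,

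$$\dot Z_j(t+\tau)\gtrsim\rho(t)x(t)\xi(t)\gtrsim\int_{t-1}^t\rho xS_mq_m\ge\eta_m(t_0)\int_{t-1}^t\frac{\dot Z_m}{Z_m}.$$

The integral in $t$ of the last expression diverges. ∎

**LEMMA 2.** *We have $p\le H$, and $H$ is nonincreasing. Put $\delta=1-p/H$ and $\ell=-\dot H/H$. Almost everywhere, $\ell=C_j\delta$ for each $j$ with $q_j=H$, and*

$$\dot\delta\ge B(1-\delta)-A\delta-\ell.\tag{19}$$

*If $H(\infty)>0$, then $\ell$ and $(r-\delta)^+$ are integrable on $[t_0,\infty)$.*

*Proof:* On an interval where $p>H$, (17) makes $p-H$ nonincreasing. Since $p-H$ starts at zero, there is no such interval. Almost everywhere, $\dot H=\dot q_j$ for each maximizing index $j$, so $\ell=C_j\delta\ge0$. Inequality (19) follows from

$$\dot\delta=-\dot p/H-(1-\delta)\ell,\qquad\dot p\le A(H-p)-Bp.$$

We next show that the integral of $A+B$ over $[t,t+\tau+1]$ has a positive lower bound independent of $t\ge t_0$. This is clear if the integral of $B$ exceeds 1. Otherwise (18) shows that $x$ changes by a bounded factor on the interval. Then (16) gives $A\gtrsim1$ on $[t+\tau,t+\tau+1]$.

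Consequently $\exp[-\int_v^t(A+B)]\lesssim e^{-\kappa(t-v)}$ for some $\kappa>0$. By (18) and (19), the derivative of $r-\delta$ is at most $-(A+B)(r-\delta)+\ell$. Therefore

$$(r-\delta)^+(t)\lesssim e^{-\kappa(t-t_0)}+\int_{t_0}^te^{-\kappa(t-v)}\ell(v)\,dv.$$

Since $\int_{t_0}^\infty\ell=-\log H(\infty)$, the last assertion follows. ∎

**(5) *Sufficient Practice.*—**We prove Theorem 2(a). The main step is the following lemma. Its proof must allow for unbounded bursts of input, during which present and delayed activities are not comparable.

**LEMMA 3.** *If $\Lambda=\infty$, then $H\to0$.*

*Proof:* Suppose that $L=H(\infty)>0$. We show that $\int^\infty rc<\infty$. This is immediate if $W$ is bounded, so assume $W\to\infty$.

Put $\varepsilon=\frac14e^{-2h\bar A}$, and choose $T\ge t_0+2h$ with $\int_{T-2h}^\infty\ell\le\varepsilon/2$. Call a time $t\ge T$ *quiet* if $\delta(t)\le\varepsilon$, and *loud* otherwise. At a loud time,

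$$p\le(1-\varepsilon)e^{\varepsilon/2}L\le L':=e^{-\varepsilon/2}L<L.\tag{20}$$

If all large times were loud, then $\dot\eta_j=p\dot Z_j$ and Lemma 1(c) would give $\limsup q_j\le L'$ for every $j$, which is impossible. We may therefore take $T$ quiet, and the loud times form disjoint bounded open intervals with quiet endpoints.

*Quiet times.* Let $t$ be quiet and $v\in[t-2h,t]$. Replacing $A$ by $\bar A$ in (19) and integrating gives

$$\delta(v)+\int_v^tB(1-\delta)\le e^{2h\bar A}\Big(\delta(t)+\int_v^t\ell\Big)\le\tfrac12.$$

Thus $\delta\le\frac12$ and $p\ge L/2$ on $[t-2h,t]$, and $\int_{t-2h}^tB\le1$. By (18), uniformly over quiet $t$,

$$\xi(v)\asymp x(v)\asymp x(t),\qquad\dot G(v)\asymp\dot W(v)\asymp\dot W(t)\qquad(t-2h\le v\le t).\tag{21}$$

In particular $W(t)\gtrsim\dot W(t)$, so $c(t)\lesssim1$. By (16), (21), and Lemma 1(a), also $C_j(t)\gtrsim c(t)$ for every $j$. At almost every quiet time, therefore,

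$$rc\le c\delta+c(r-\delta)^+\lesssim\ell+(r-\delta)^+.$$

By Lemma 2, the quiet times contribute a finite amount to $\Lambda$.

*Loud intervals.* Let $(a,b)$ be one of these intervals. The constants below do not depend on it. Choose $j$ with $q_j(b)=H(b)$. By (20),

$$H(b)Z_j(b)-q_j(a)Z_j(a)\le L'[Z_j(b)-Z_j(a)],$$

or equivalently,

$$[H(b)-L'][Z_j(b)-Z_j(a)]\le[q_j(a)-H(b)]Z_j(a).$$

Hence $q_j(a)\ge L$, and Lemma 1(a) gives $Z_j(a)\lesssim G(a)$. Since $a$ is quiet, (21) gives $G(a)\lesssim G(a-h)$. Thus

$$Z_j(b)-Z_j(a)\lesssim[H(a)-H(b)]\,G(a-h).\tag{22}$$

On the other hand, Lemma 1(b) gives

$$Z_j(b)-Z_j(a)\gtrsim\frac{G(a-h)}{W(b)}\int_a^b\dot W(t-h)\,dt\gtrsim G(a-h)\frac{W(b)-W(a)}{W(b)}.\tag{23}$$

To check the last step, split $\int_a^b\dot W$ at $\max(a,b-h)$. The first part is at most $\int_a^b\dot W(t-h)\,dt$. On the second part $\dot W(t)\lesssim\dot W(t-h)$, by (21) at the quiet time $b$.

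The factor $G(a-h)$ cancels between (22) and (23), leaving

$$1-W(a)/W(b)\lesssim H(a)-H(b).$$

The right sides have a finite sum over all loud intervals. So do the numbers $\log[W(b)/W(a)]=\int_a^bc$, since all but finitely many ratios $W(a)/W(b)$ exceed $\frac12$. As $r\le1$, we conclude that $\Lambda<\infty$. ∎

*Proof of Theorem 2(a):* Let $w\in\mathbb R^n$ and $\lambda>\limsup\sum_iw_i\theta_i(t)$. The functions

$$\Big(\lambda x-\sum_iw_ix_i,\ \ \lambda Z_j-\sum_iw_iZ_{ji}\Big)$$

solve (13) with $F\ge0$ after some time. Adding a large multiple of $(\xi,\eta_j)$ makes them nonnegative at that time, and hence afterward. Divide by $x$ and $Z_j$, respectively. Since $p,q_j\le H\to0$, we obtain

$$\limsup\sum_iw_iX_i\le\lambda,\qquad\limsup\sum_iw_iy_{ji}\le\lambda.$$

The assertion follows because a compact convex set is the intersection of its supporting half-spaces. ∎

**(6) *Insufficient Practice.*—**We prove Theorem 2(b). For constant $\theta$, the functions $(x_i-\theta_ix,\ Z_{ji}-\theta_iZ_j)$ solve (13) with $F=0$. If the data are biased at $i$, they all keep one strict sign. Comparison from time $t_0$ therefore gives

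$$E\lesssim H,\qquad\text{and}\qquad|y_{ji}-\theta_i|\gtrsim q_j\ \text{ for data biased at }i.\tag{24}$$

For the rest of this section, assume $\Lambda<\infty$. Put $x^\circ=x-D$, so that $\dot x^\circ=-\alpha x^\circ+\sum_mS_m$.

*Step 1: $W$ grows by a bounded factor in bounded time.* Let $k=\rho(x^\circ)^2/W=c(1-r)^2$. Since $k\le c$,

$$\dot k=(u-2\alpha)k+2Ac(1-r)-ck\le(3K+2\bar A-k)c.$$

Hence $k$ is bounded. Because $c\le k+2rc$, the integrals of $c$ over intervals of fixed length are bounded. For $t\ge h+1$, therefore,

$$W(t)\lesssim W(t-h-1).\tag{25}$$

*Step 2: the residue persists.* Fix $t$. On $[t_0,t]$, the function $f=\xi-\mu(t)x^\circ$ starts nonnegative and satisfies $\dot f\ge-\alpha f$. Thus $p\ge\mu(1-r)$.

The function $\mu$ is positive and locally Lipschitz. At almost every time with $\dot\mu<0$, there is an index $j$ with $q_j=\mu$ and $\dot\mu=C_j(p-\mu)$. At such a time,

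$$p<\mu,\qquad-\dot\mu/\mu\le C_jr.$$

We claim that $C_j\lesssim c$ at all large times of this kind.

If $\theta_j>0$, comparison gives $x_j\gtrsim x$. Hence $\dot Z_j(t)\gtrsim\dot W(t-\tau)$, and $Z_j\gtrsim W$ by (25). The claim follows from $\dot Z_j\lesssim\dot W$.

If $\theta_j=0$, comparison gives $x_j\lesssim\xi$, so $\dot Z_j\lesssim p\dot W\le\mu\dot W$ at the time in question. Since $\mu$ is nonincreasing, integration of Lemma 1(b) gives

$$Z_j(t)\gtrsim\mu(t)W(t-h)\gtrsim\mu(t)W(t).$$

The claim follows again.

Thus $-\dot\mu/\mu\lesssim rc$ for large $t$, and $\mu(\infty)>0$. By (24), if the data are biased at $i$, every $y_{ji}$ stays away from $\theta_i$.

*Step 3: the limits exist.* If $W$ is bounded, the $Z_{jk}$ are monotone and bounded, so the $y_{jk}$ converge. Suppose $W\to\infty$. Step 2, Lemma 1, and (25) give, for large $t$,

$$S_j(t)\gtrsim x(t-h),\qquad Z_j\asymp W,\qquad C_j\lesssim c.\tag{26}$$

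Fix $i$ and put $X^\circ=(x_i-\theta_iD)/x^\circ$. This lies in $[0,1]$, since $x_m\ge\theta_mD$ for every $m$. Direct calculation gives

$$\dot X^\circ=\sum_m\frac{S_m}{x^\circ}(y_{mi}-X^\circ),\qquad\dot y_{ji}=C_j(X^\circ-y_{ji})+C_jr(\theta_i-X^\circ).$$

Let $U$ and $V$ be the maximum and minimum of $X^\circ,y_{1i},\dots,y_{ni}$. The positive parts of $\dot U$ and $-\dot V$ are $\lesssim rc$, so $U$ and $V$ converge. It remains to rule out $U(\infty)>V(\infty)$.

Suppose this inequality holds, and take $\bar U\in(U(\infty),2]$. The constants below do not depend on $\bar U$. For large $t$ we have $U<\bar U$ and $\bar U-V\gtrsim1$. The function $g=x^\circ(\bar U-X^\circ)$ is then nonnegative and satisfies

$$\dot g=-\alpha g+\sum_mS_m(\bar U-y_{mi}),$$

in which every summand is nonnegative.

We claim that $g(t)\gtrsim x(t-h-1)$. If $X^\circ(v)=V(v)$ for some $v\in[t-1,t]$, this follows from

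$$g(t)\gtrsim g(v)\gtrsim x^\circ(v)\gtrsim\int_{v-1}^v\sum_mS_m\gtrsim x(v-1-\tau).$$

Otherwise, at each time in $[t-1,t]$ some $y_{mi}$ equals $V$, and the claim follows by integrating the equation for $g$ and using (26).

For positive constants $\kappa$ and $K'$, therefore,

$$\frac d{dt}\big[Z_j(\bar U-y_{ji})\big]=\rho S_j\big[g+(\bar U-\theta_i)D\big]\ge\kappa\dot W(t-h-1)-K'r\dot W.$$

By dominated convergence, $\int_{t_0}^tr\dot W=\int_{t_0}^trcW=o(W(t))$. Integrating and using (25) and (26), we find $\liminf(\bar U-y_{ji})\ge\kappa'$, with $\kappa'>0$ independent of $\bar U$. Letting $\bar U\downarrow U(\infty)$ gives $\limsup y_{ji}<U(\infty)$ for all $j$.

The same argument with signs reversed gives $\liminf y_{ji}>V(\infty)$ for all $j$. For large $t$, then, $X^\circ$ equals both $U$ and $V$. This contradiction completes the proof. ∎

**(7) *Constant Coefficients.*—**It remains to evaluate the criterion and the speed of learning for (∗).

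*Proof of Theorem 1:* By Theorem 2, it suffices to show that $\Lambda=\infty$ is equivalent to (10).

Put $\gamma=s+\alpha=\beta e^{-s\tau}>0$ and $w=e^{-st}x$. Summing (1) gives

$$\frac d{dt}\Big[w(t)+\gamma\int_{t-\tau}^tw\Big]=\dot M.$$

Since $\dot w\ge-\gamma w$, the bracket lies between $w(t)$ and $e^{\gamma\tau}w(t)$ for $t\ge\tau$. Hence $x\asymp e^{st}M$ and $W\asymp N$ for large $t$. Also $D=e^{st}\Delta$, where

$$\Delta(t)=\int_0^te^{-\gamma(t-v)}\dot M(v)\,dv\le M(t).$$

Thus $\Lambda<\infty$ if and only if $\int_0^\infty f<\infty$, where now

$$g=\dot N/N,\qquad f=e^{\sigma t}M\Delta/N=g\Delta/M.$$

*The case $\sigma>0$.* If $M$ is bounded, then $f\lesssim\Delta$, which is integrable. Conversely, monotonicity of $M$ gives $g\ge\min(1,\sigma)$, so integrability of $f$ implies that of $\Delta/M$. For integers $m\ge0$ and $t\in[m+1,m+2]$,

$$\Delta(t)/M(t)\ge e^{-2\gamma}\big[1-M(m)/M(m+1)\big].$$

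The brackets are therefore summable, and $M$ is bounded.

For $\sigma\le0$, put $k=e^{\sigma t}(M-\Delta)^2/N$. Since $M-\Delta$ has derivative $\gamma\Delta$,

$$\dot k\le2\gamma f-(|\sigma|+g)k,\qquad f\le g\le k+2f.$$

In particular $\dot k\le(2\gamma-k)g$, so $k$ is bounded. Moreover,

$$\int_0^\infty(|\sigma|+g)k\le1+2\gamma\int_0^\infty f.\tag{27}$$

*The case $\sigma<0$.* By (27) and $f\le g\le k+2f$, the function $f$ is integrable exactly when $g$ is. This happens exactly when $N$ is bounded.

*The case $\sigma=0$.* If $f$ is integrable, then $\int_t^{t+1}g$ is bounded. Since $\dot N$ is nondecreasing, $g(t)\le N(t+1)/N(t)$ is bounded too. By (27), $g^2\le gk+2gf$ is integrable.

Conversely, $\dot\Delta=\dot M-\gamma\Delta$ gives

$$\dot f\le2M\dot M/N-\gamma f=\dot g+g^2-\gamma f,$$

so that $\gamma\int_0^tf\le g(t)+\int_0^tg^2$. If $g^2$ is integrable, then $\liminf g=0$, and $f$ is integrable. ∎

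*Proof of Corollary 1:* If $\alpha<\beta$, then $s>0$ and $M$ is bounded, so (10) fails in each regime.

If $\alpha>\beta$, then $1\lesssim D\le x\asymp e^{st}M\lesssim1$ for large $t$. Hence $r\asymp1$, and $\Lambda=\infty$ exactly when $W\to\infty$, that is, when $u\ge0$.

If $\alpha=\beta$, then $D\asymp1$ and $x\asymp M=1+D+\alpha\int_0^tD\asymp t$, so $r\asymp1/t$. The function $c$ has order 1 if $u>0$, has order $1/t$ if $u=0$, and is integrable if $u<0$. Thus $\Lambda=\infty$ exactly when $u>0$. ∎

*Proof of Theorem 3:* We know that $X_j\to\theta_j$ and that $Z=\sum_jZ_j\to\infty$. Since $\dot Z_j=X_j(t-\tau)\dot Z$, it follows that $Z_j/Z\to\theta_j$. As $\theta_j>0$ and $C=\dot Z/Z$, we get $C_j/C\to1$.

For $\nu>0$, let $\omega_\nu$ solve the initial value problem in (12) with $C$ replaced by $\nu C$. Then $0\le\omega_\nu<1$, and scalar comparison shows that $\omega_\nu$ is nonincreasing in $\nu$. The positive functions

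$$\hat q_\nu=\exp\Big(-\nu\int_{t_1}^tC\omega_\nu\Big),\qquad\hat p_\nu=(1-\omega_\nu)\hat q_\nu\le\hat q_\nu$$

satisfy

$$\dot{\hat p}_\nu=A(\hat q_\nu-\hat p_\nu)-B\hat p_\nu,\qquad\dot{\hat q}_\nu=\nu C(\hat p_\nu-\hat q_\nu).$$

Fix $0<\varepsilon<1$. For large $t$, the vector $(\hat p_\nu,\hat q_\nu,\dots,\hat q_\nu)$ is a supersolution of (17) if $\nu=1-\varepsilon$, and a subsolution if $\nu=1+\varepsilon$. Comparison with constant multiples of these vectors gives

$$e^{-(1+\varepsilon)\Gamma}\le\hat q_{1+\varepsilon}\lesssim q_j\lesssim\hat q_{1-\varepsilon}\le e^{-(1-\varepsilon)\Gamma}.$$

Since $q_j\to0$, we have $\Gamma\to\infty$. Since $\varepsilon$ is arbitrary, $\log q_j\sim-\Gamma$. Both assertions about $E$ now follow from (24). ∎

---

¹ Grossberg, S., "Some nonlinear networks capable of learning a spatial pattern of arbitrary complexity," *Proc. Natl. Acad. Sci. USA*, 59, 368 (1968).

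² Grossberg, S., "A prediction theory for some nonlinear functional-differential equations, II. Learning of patterns," *J. Math. Anal. Appl.*, 22, 490 (1968).

³ Grossberg, S., "On learning and energy-entropy dependence in recurrent and nonrecurrent signed networks," *J. Statist. Phys.*, 1, 319 (1969).

⁴ Grossberg, S., "Pavlovian pattern learning by nonlinear neural networks," *Proc. Natl. Acad. Sci. USA*, 68, 828 (1971).

⁵ Grossberg, S., "Pattern learning by functional-differential neural networks with arbitrary path weights," in *Delay and Functional Differential Equations and Their Applications*, ed. K. Schmitt (New York: Academic Press, 1972).

⁶ Moreau, L., "Stability of continuous-time distributed consensus algorithms," arXiv:math/0409010 (2004).

⁷ Hendrickx, J. M., and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," arXiv:1102.2361 (2011).

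⁸ Martin, S., and A. Girard, "Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights," arXiv:1105.2755 (2011).
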